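# When Is a Penalized Large Vector Auto Regression Stable?

Claude

*Autonomous unpublished manuscript*

## Abstract

Large vector auto regressions are fitted with Lasso type penalties and then iterated to produce forecasts and impulse responses. This calls for a stable fit. The unpenalized Yule–Walker estimate is always stable, and we ask which penalties keep that property. For three or more series we settle the question for all group Lasso penalties, overlapping or not. Suppose every group is shared by all equations and contains, with any lag of a variable, all its more distant lags. Then the fit is stable for every tuning parameter. Otherwise its spectral radius can be arbitrarily large, whatever the group weights. The three estimates of Song and Bickel (2011) are of the second kind. For a single series the lag weights decide: the worst spectral radius is exactly $2$ for the weights $p^\alpha$ and exactly $\max(1,2e^{-\alpha})$ for the weights $e^{\alpha p}$. Finally, in a well conditioned sparse model, the Lasso with its usual tuning can be consistent in every equation while its spectral radius diverges.

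*Keywords*: Vector Auto Regression, Stability, Yule–Walker estimate, Lasso, Group Lasso, Lag weights

*JEL classification*: C13, C32, C53

## 1 Introduction

A macroeconomic vector auto regression (VAR) is seldom used for one step only. Iterated forecasts, impulse responses and bootstrap samples all involve powers of the fitted companion matrix. If that matrix has an eigenvalue outside the unit circle, they explode, even when the data are stationary and the one-step fit is good. For small systems there is a classical safeguard: the Yule–Walker estimate is stable whether or not the model is correct, Whittle (1963) and Anderson (1971).

Large systems need regularization. Song and Bickel (2011) propose three estimates, called universal, no and segmentized grouping. Each separates a variable's own lags from the others' and penalizes lag $p$ in proportion to $p^\alpha$. Logarithmic and exponential weights are mentioned as alternatives. Their theory assumes that the true process is stationary, as do the later risk bounds of Basu and Michailidis (2015) and Kock and Callot (2015). We ask about the estimate instead: *which groupings, and which lag weights, make the fitted model stable automatically?*

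Stability of sparse fits has mostly been imposed from outside, by constraints in He et al. (2013) and Kazemipour et al. (2016), or through the prior in Heaps et al. (2026). The closest statistical result we know is that of Chakraborty et al. (2023). They study a panel of univariate auto regressions with a nested penalty in the style of Zhao et al. (2009) and Nicholson et al. (2020). They prove stability with high probability, given a stable true model, enough observations and a prescribed tuning parameter.

There is also related work on zeros of polynomials. In linear prediction with an $\ell_1$ *loss*, roots can leave the unit disc but stay within radius $2$; see Knockaert (1992) and Giacobello et al. (2014). Cheng et al. (2021) find the exact radius for unweighted $\ell_p$ approximation, $1<p<\infty$. In our problem the loss is quadratic and the instability comes from the penalty. We borrow from this literature the device of minimizing a norm over the multiples of a fixed polynomial.

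This article makes four contributions. *First*, we identify penalties that select variables and lags and give a stable fit for every sample and every tuning parameter. No model is assumed, and there may be more series than observations. *Second*, for three or more series, we prove that every other group Lasso penalty has unbounded spectral radius. *Third*, for one series, we compute the worst spectral radius of the lag-weighted Lasso. Geometric weights guarantee stability exactly when they at least double from lag to lag. *Fourth*, we show that instability also occurs where the usual oracle inequalities give consistency.

Section 2 sets up the estimates and Section 3 states the results. Section 4 evaluates them at the settings used by Song and Bickel, and Section 5 discusses their limits. All proofs are in the appendix.

## 2 The Penalized VAR and Its Spectral Radius

### 2.1 The Model

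For $Y_t\in\mathbb R^J$ and $X_t=(Y_{t-1}^\top,\dots,Y_{t-P}^\top)^\top$, we fit
$$Y_t^\top=Y_{t-1}^\top B_1+\dots+Y_{t-P}^\top B_P+U_t^\top=X_t^\top B+U_t^\top .$$
Thus $B_{pij}$ is the coefficient of lag $p$ of variable $i$ in equation $j$. *Row* $(p,i)$ of $B$ collects these coefficients over all $j$.

An *input* is either of the following:

- a mean zero stationary process, with $\mathsf E$ its expectation;
- a sample $Y_1,\dots,Y_T$ extended by zeros, with $\mathsf E=T^{-1}\sum_{t\in\mathbb Z}$. This is the Yule–Walker convention.

In both cases $\mathsf E$ is invariant under time shifts. Put $\Gamma_0=\mathsf EY_tY_t^\top$, $\Gamma=\mathsf EX_tX_t^\top$ and $\gamma=\mathsf EX_tY_t^\top$. The input is *nondegenerate* if the second moment matrix of $(Y_t,X_t)$ is positive definite.

Take any finite family of nonempty *groups* $g$ of indices $(p,i,j)$, with weights $w_g>0$. Let $B_g$ be $B$ with the entries outside $g$ set to zero, and let $\|\cdot\|$ be the Euclidean norm of the entries. For $\lambda>0$, the estimate $\hat B$ minimizes
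$$\tfrac12\,\mathsf E\|Y_t^\top-X_t^\top B\|^2+\lambda\,\Omega(B),\qquad \Omega(B)=\sum_g w_g\|B_g\| . \tag{1}$$
It is unique for nondegenerate inputs. The optimality condition is
$$\gamma-\Gamma\hat B=\lambda Z,\qquad Z=\sum_g w_gZ^g, \tag{2}$$
where $Z^g$ is supported on $g$, $\|Z^g\|\le1$, and $Z^g=\hat B_g/\|\hat B_g\|$ whenever $\hat B_g\neq0$.

For $x=(x_1,\dots,x_P)$ with $x_p\in\mathbb C^J$, let $Sx=(x_2,\dots,x_P,0)$. The companion map of $B$ is $x\mapsto Bx_1+Sx$. Its eigenvalues $r_k$ satisfy
$$\det\Big(I-\sum_pB_pz^p\Big)=\prod_{k=1}^{JP}(1-r_kz). \tag{3}$$
We write $\rho(B)=\max_k|r_k|$ and call $B$ *stable* if $\rho(B)<1$. The impulse responses $\Psi_h$ are defined by $\sum_h\Psi_hz^h=(I-\sum_pB_pz^p)^{-1}$. The second moment matrix of the residuals $Y_t-B^\top X_t$ is denoted by $\Sigma$. Our object of study is
$$R(\Omega)=\sup\{\rho(\hat B):\ \lambda>0,\ \text{nondegenerate inputs}\}.$$

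**Remark 2.1.1** Song and Bickel average over $P<t\le T$ only. Our lower bounds on $R(\Omega)$ hold for that loss as well. Indeed, the moments of any nondegenerate input are those of a stable Gaussian VAR($P$), Whittle (1963). For samples from this VAR and fixed $\lambda$, both versions of the estimate converge almost surely to the population minimizer, by the ergodic theorem and strict convexity. Our upper bounds need the Yule–Walker convention, since without it even least squares can be unstable.

### 2.2 Tail Grouping

We call a group a ***tail*** if it has the form
$$g=\{(p,i,j):\ p\ge \ell_i\}\qquad\text{for some }\ell_1,\dots,\ell_J\in\{1,\dots,P+1\}.$$
Equivalently, it is a union of rows, and with row $(p,i)$, $p<P$, it contains row $(p+1,i)$. The main example is
$$\Omega(B)=\sum_{i=1}^J\sum_{p=1}^Pw_{pi}\Big(\sum_{l\ge p}\sum_{j=1}^JB_{lij}^2\Big)^{1/2}. \tag{4}$$
This penalty selects a lag order for each predictor, and order zero removes the predictor. Any two of its groups are nested or disjoint, so the proximal method of Jenatton et al. (2011) computes the estimate.

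### 2.3 Comparison

The three estimates of Song and Bickel have the form (1). Separate problems for columns or segments can be added up, and fixed scale factors of the predictors can be absorbed into the $w_g$. Each of them has the own-lag groups $\{(p,j,j)\}$, which are not tails when $J\ge2$. The groups of Nicholson et al. (2020) are nested over lags, but each lies within one equation, so they are not tails either. The penalty (4) uses the same nesting with groups that run across equations.

## 3 Estimates' Stability

We start from the identity behind the classical stability proof, keeping the term that least squares makes zero.

**LEMMA 3.1** *For any input, any real $B$, any $x\in\mathbb C^{JP}$ and $y=Bx_1+Sx$,*
$$x^*\Gamma x-y^*\Gamma y=x_1^*\Sigma x_1+2\operatorname{Re}\,y^*(\gamma-\Gamma B)x_1 .$$

### 3.1 Which Groupings Are Safe?

**THEOREM 3.1** *Suppose that every group is a tail. Then, for every input and every $\lambda>0$, every minimizer of (1) satisfies*
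$$\sum_{h\ge0}\Psi_h^\top\Sigma\Psi_h\preceq\Gamma_0 . \tag{5}$$
*It is stable if the input is nondegenerate, or if the groups cover all coefficients. For nondegenerate inputs, both conclusions also hold for the least squares refit in which the groups with $\hat B_g=0$ are kept at zero.*

The left side of (5) is the covariance matrix of the fitted model. So the fitted model never has more variance than the data, in any direction. Because the theorem is deterministic, $\lambda$ and the weights may be chosen from the data in any way.

The converse holds in a strong form.

**THEOREM 3.2** *Let $J\ge3$ and $P\ge1$. If some group is not a tail, then $R(\Omega)=\infty$.*

Hence there is no intermediate case: the fit is always stable, or its spectral radius has no bound. One group that is not a tail is enough, however small its weight. In particular $R(\Omega)=\infty$ for universal, no and segmentized grouping, for every $\alpha$ and all positive relative weights. The same holds for the penalties of Nicholson et al. (2020).

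**Remark 3.1.1** The condition $J\ge3$ cannot be dropped. For $J=2$ and $P=1$, the penalty $|B_{112}|+|B_{121}|$ gives a stable fit for every nondegenerate input.

**Remark 3.1.2** The proof of Theorem 3.2 uses series on different scales, but standardizing is not a cure. Let $J\ge3$, and give own lags $\mu$ times the weight of the other groups. Over inputs with unit variances, the spectral radius is still unbounded for no grouping if $\mu\ne1$, and for universal grouping if $\mu\ne(J-1)^{-1/2}$.

### 3.2 Do Lag Weights Help?

By Theorem 3.2 they cannot help for three or more series. For one series they can. Let $J=1$, write $\theta_p$ for $B_p$, and put $\Omega_P(\theta)=\sum_{p\le P}w_p|\theta_p|$.

**THEOREM 3.3** *Let $\kappa\ge1$. Suppose that $w_{p+1}/w_p\ge\kappa$ for all $p$, that $w_{p+1}/w_p\to\kappa$, and that $w_p$ is constant or tends to infinity. Then $\rho(\hat\theta)<\max(1,2/\kappa)$ for all $P$, all $\lambda>0$ and all nondegenerate inputs, and*
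$$\sup_PR(\Omega_P)=\max(1,2/\kappa).$$
*If $w_p\to\infty$, the corresponding supremum for least squares refitted on the selected lags is at least as large.*

The plain Lasso and the weights $\{\log(1+p)\}^\alpha$ and $p^\alpha$, for every $\alpha>0$, therefore share the worst case $2$. The weights $e^{\alpha p}$ guarantee stability at all orders if and only if $\alpha\ge\log2$.

### 3.3 Consistency without Stability

The inputs behind the last two theorems are nearly degenerate. The next one is well conditioned.

**THEOREM 3.4** *Let $P=1$, $\Omega(B)=\sum_{i,j}|B_{ij}|$, and $s=3^m\le J$ with $m$ odd. There is a Gaussian VAR(1) such that:*

- *its coefficient matrix $B^0$ has operator norm at most $1/2$, and at most $s$ nonzero entries in each row and column;*
- *its noise covariance is diagonal with entries in $[1,4/3]$, and all series have the same variance;*
- *if $\lambda\ge C_0\sqrt{\log J/T}$ for an absolute constant $C_0$, $s\lambda^2\to0$ and $s\lambda\to\infty$, then under either sample loss*
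$$\max_j\|\hat B_{\cdot j}-B^0_{\cdot j}\|=O_p(\sqrt s\,\lambda)=o_p(1),\qquad \frac{\rho(\hat B)}{s\lambda}\xrightarrow{p}\frac13 .$$

With $\lambda=C_0\sqrt{\log J/T}$, the conditions read $s\log J\ll T\ll s^2\log J$. In this whole range every equation is estimated at the usual rate, yet $\rho(\hat B)\to\infty$. The reason is that the true coefficients cancel in each row while their signs do not, and the shrinkage follows the signs.

## 4 Application

Song and Bickel use $J=131$ monthly series, windows of $120$ observations, $\alpha\in\{1,2\}$ and orders up to $P=25$. Every such window is a degenerate input, so the classical Yule–Walker theorem does not apply. Theorem 3.1 does: the penalty (4) gives a stable fit in each window and at each point of the tuning grid.

Their orders are also large enough for Theorem 3.3 to matter. Its proof shows that $R(\Omega_P)\ge r>1$ whenever $P\ge2m+2$ and
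$$\sum_{k=1}^m(w_{P-k}-w_{k+1})\,r^{-k}>w_1+w_P . \tag{6}$$
Table 1 evaluates this condition. The bounds also hold after refitting. They concern worst cases, and we do not claim that the fits reported by Song and Bickel were unstable.

| $\alpha$ | $P$ | $r$ | left side of (6) | right side of (6) |
|---|---|---|---|---|
| 1 | 13 | 1.40 | 14.8 | 14 |
| 2 | 13 | 1.50 | 182.7 | 170 |
| 1 | 25 | 1.70 | 26.4 | 26 |
| 2 | 25 | 1.75 | 650.5 | 626 |

*Table 1: Lower bounds $r$ on the worst spectral radius for one series, with $w_p=p^\alpha$ and $m=5$.*

## 5 Concluding Remarks and Discussions

For three or more series, a group Lasso penalty guarantees stability exactly when it treats all equations alike and discards lags from the far end. Selecting regressors equation by equation gives up the guarantee, and so does a separate penalty on own lags. Such fits need a stability check before they are iterated.

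Three questions remain open here. We have not classified the safe penalties for $J=2$, or for inputs restricted to unit variances. For $J>1$, our negative results concern the penalized estimate and leave open the behavior of its least squares refit.

## 6 Appendix

**Proof of Lemma 3.1** Let $\hat U_t=Y_t-B^\top X_t$. Then
$$X_{t+1}^\top x=Y_t^\top x_1+X_t^\top Sx=X_t^\top y+\hat U_t^\top x_1 .$$
Apply $\mathsf E|\cdot|^2$, and use shift invariance and $\mathsf EX_t\hat U_t^\top=\gamma-\Gamma B$. $\square$

**Proof of Theorem 3.1** Let $\mathcal A$ be the set of rows that lie in no group with $\hat B_g=0$. Let $D$ be diagonal with entries $d_{pi}=\lambda\sum w_g/\|\hat B_g\|$, summed over the groups that contain row $(p,i)$ and have $\hat B_g\ne0$. Since the groups are tails,
$$d_{pi}\le d_{p+1,i},\qquad (p+1,i)\in\mathcal A\ \Rightarrow\ (p,i)\in\mathcal A .$$
The rows of $\hat B$ outside $\mathcal A$ vanish. On the rows in $\mathcal A$, (2) gives $\gamma-\Gamma\hat B=D\hat B$.

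Fix $v\in\mathbb R^J$. Put $x^{(0)}=(v,0,\dots,0)$ and $x^{(h+1)}=\hat Bx_1^{(h)}+Sx^{(h)}$. Then $x_1^{(h)}=\Psi_hv$, and by induction $x^{(h)}$ is supported on $\mathcal A$ for $h\ge1$. Write $\|x\|_D^2=x^\top Dx$. For $x=x^{(h)}$ and $y=x^{(h+1)}$,
$$2y^\top(\gamma-\Gamma\hat B)x_1=2y^\top D(y-Sx)=\|y\|_D^2-\|Sx\|_D^2+\|\hat Bx_1\|_D^2 .$$
Monotonicity of $d_{pi}$ gives $\|y\|_D\ge\|Sy\|_D$. By Lemma 3.1, the nonnegative function $H(x)=x^\top\Gamma x+\|Sx\|_D^2$ therefore satisfies
$$H(x)-H(y)\ge x_1^\top\Sigma x_1+\|\hat Bx_1\|_D^2 .$$
Summing over $h$, with $H(x^{(0)})=v^\top\Gamma_0v$, yields
$$\sum_h\Psi_h^\top(\Sigma+\hat B^\top D\hat B)\Psi_h\preceq\Gamma_0,$$
which implies (5).

If the input is nondegenerate, then $\Sigma\succ0$, so $\Psi_h\to0$. If the groups cover all coefficients, then $D$ is positive on $\mathcal A$. So $\hat B\Psi_h\to0$, and again $\Psi_h=\sum_p\hat B_p\Psi_{h-p}\to0$. In both cases the rational function $\sum_h\Psi_hz^h$ is analytic for $|z|<1$ and is $o\{(1-|z|)^{-1}\}$ as $|z|\to1$. Thus neither it nor its determinant has a pole in the closed unit disc, and (3) gives $\rho(\hat B)<1$.

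For the refit, $\gamma-\Gamma B$ vanishes on $\mathcal A$, and the same argument applies with $D=0$. $\square$

**Proof of Theorem 3.2** We assume $R(\Omega)<\infty$ and show that all groups are tails. Setting coefficients to zero never increases $\Omega$. So if setting a given collection of coefficients to zero never increases the loss, they vanish in the unique minimizer. All white noises below are Gaussian and mutually independent, with unit variance unless stated otherwise.

*Step 1: an identity for the penalty.* Fix $p$. For a $J\times J$ matrix $C$, let $C_g$ keep the entries $(i,j)$ with $(p,i,j)\in g$, and put
$$G(C)=\sum_{g:\,C_g\ne0}w_g\,C_g/\|C_g\| .$$
We claim that, if $f\in\mathbb R^J$ has no zero entry, then
$$x^\top G(\beta f^\top)\,x=0\qquad\text{for all }\beta,x\perp f. \tag{7}$$

Suppose first that $\beta$ has no zero entry, and put $C=\beta f^\top$. Let $\Pi$ be the orthogonal projection onto $f^\perp$. Let $\eta_t$ be white noise whose covariance $Q$ has range $f^\perp$, and let $\xi_t$ be scalar white noise. For $M\ge1$ set
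$$Y_t=\eta_t+M(\beta^\top\eta_{t-p}+\xi_t)f .$$
Since $\beta^\top Y_t=\beta^\top\eta_t$, this is a VAR with $B^0_p=MC$ and all other $B_l^0=0$. Its innovation covariance $Q+M^2ff^\top$ is positive definite, so the input is nondegenerate.

Let $N=I_P\otimes\{\Pi+M(I-\Pi)\}$. Then $\Gamma=N\Gamma^{(1)}N$, where $\Gamma^{(1)}$ is the value of $\Gamma$ at $M=1$. Take $\lambda=M\tau$ with $\tau>0$. In (2), $\gamma=\Gamma B^0$, $Z$ is bounded and $N^{-1}$ is a contraction. Hence $\|N(\hat B-B^0)\|\le KM\tau$, with $K$ independent of $M$ and $\tau$. It follows that
$$\|\hat B-B^0\|/M\le K\tau,\qquad \|(I-\Pi)\hat B_p\|\le K\tau . \tag{8}$$
As $C$ has no zero entry, the first bound shows that the lag $p$ block $Z_p$ of $Z$ tends to $G(C)$ as $\tau\to0$, uniformly in $M$.

Now $\Pi Y_{t-p}=\eta_{t-p}$ is uncorrelated with $Y_{t-l}$ for $l\ge1$, $l\ne p$. Projecting the lag $p$ block of (2) therefore gives $Q(MC-\hat B_p)=M\tau\Pi Z_p$. Let $Q^+$ be the pseudoinverse of $Q$. Since $\operatorname{tr}C=0$, (8) yields
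$$\big|\operatorname{tr}\hat B_p+M\tau\operatorname{tr}(Q^+Z_p)\big|\le K\tau .$$

Observations at times that differ modulo $p$ are independent, so $\hat B_l=0$ unless $p$ divides $l$. Thus $-\operatorname{tr}\hat B_p$ is the coefficient of $z^p$ in (3), and its modulus is at most $\binom{JP}{p}R(\Omega)^p$. Letting $M\to\infty$ and then $\tau\to0$, we obtain
$$\operatorname{tr}\{Q^+G(C)\}=0. \tag{9}$$
Taking $Q^+=\Pi+xx^\top$ and $Q^+=\Pi$ and subtracting gives (7).

For general $\beta\perp f$, choose $\beta'\perp f$ with no zero entry. Apply (7) to $\beta\pm\varepsilon\beta'$, average the two identities, and let $\varepsilon\to0$. The groups with $C_g=0$ cancel in the average, and the other terms converge. This proves the claim.

*Step 2: groups are unions of rows.* Fix $i\ne j$ and a third index $k$. Let $f_j=n^2$ and $f_k=n$, and let all other entries of $f$ be $1$. With $\mathbf e_i$ the coordinate vectors, take
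$$\beta=\mathbf e_i-\mathbf e_k/n,\qquad x=\mathbf e_i-\mathbf e_j/n^2 .$$
Row $j$ of $C=\beta f^\top$ is zero, $C_{ii}=1$ and $C_{ij}=n^2$. So (7) becomes
$$\sum_{g\ni(p,i,i)}\frac{w_g}{\|C_g\|}=\sum_{g\ni(p,i,j)}\frac{w_g}{\|C_g\|}. \tag{10}$$
The right side is $O(n^{-2})$. All entries of $C$ other than $C_{ij}$ have modulus at most $n$. A group containing $(p,i,i)$ but not $(p,i,j)$ would therefore contribute at least $w_g/(Jn)$ to the left side, which is impossible for large $n$.

So every term on the left of (10) also occurs on the right. All terms are positive, so the two sums run over the same groups. As $p,i,j$ were arbitrary, every group is a union of rows.

*Step 3: reduction to ridge regression.* Choose any three variables and label them $1,2,3$. Make the others independent white noises. Their rows and columns in $\hat B$ then vanish, so we may take $J=3$. Call the $2P$ rows of variables $1$ and $2$ *upper*, and list them first.

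For $b\in\mathbb R^{2P}$, let $\omega(b)=\sum_gw_g\|b_g\|$, where $b_g$ is the restriction of $b$ to the upper rows in $g$. Fix $b$ with no zero entry. Then $\nabla\omega(b)=Db$, where $D$ is diagonal with
$$d_{li}=\sum_{g\ni(l,i)}w_g/\|b_g\| .$$
Let $(Y_{t1},Y_{t2})$ be any nondegenerate stationary process, with lag vector $\tilde X_t$ and moments $\tilde\Gamma,\tilde\gamma$. We claim that
$$\rho\{(\tilde\Gamma+D)^{-1}\tilde\gamma\}\le R(\Omega). \tag{11}$$

The idea is to let the third equation dominate the group norms. Put $\nu=(\tilde\Gamma+D)b$. With $\xi_t$ independent white noise, set
$$W_t=\xi_t+\varepsilon\tilde X_t^\top\tilde\Gamma^{-1}\nu,\qquad Y_{t3}=\varepsilon^{-2}W_t,\qquad\lambda=\varepsilon^{-1},$$
and let $\varepsilon\to0$. The input is nondegenerate for small $\varepsilon$. We have $\Gamma=\Lambda\Gamma_\varepsilon\Lambda$, where $\Lambda=\operatorname{diag}(I_{2P},\varepsilon^{-2}I_P)$ and $\Gamma_\varepsilon\to\operatorname{diag}(\tilde\Gamma,I_P)$. Column by column, (2) gives
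$$\Gamma_\varepsilon\Lambda\hat B_{\cdot j}+\varepsilon^{-1}\Lambda^{-1}Z_{\cdot j}\to(\tilde\gamma_{\cdot j},0),\qquad j=1,2, \tag{12}$$
$$\Gamma_\varepsilon(\varepsilon\Lambda\hat B_{\cdot3})+\Lambda^{-1}Z_{\cdot3}\to(\nu,0). \tag{13}$$

For $j=1,2$, comparison with a zero column shows that the residual variance in equation $j$ is at most $\mathsf EY_{tj}^2$. So $\Lambda\hat B_{\cdot j}$ is bounded. By (13), $\varepsilon\Lambda\hat B_{\cdot3}$ is bounded too. Hence $\varepsilon\hat B$ is bounded, and each of its limit points vanishes except for the upper part $b'$ of column $3$.

Subdifferentials have closed graphs, so (13) gives $\nu-\tilde\Gamma b'\in\partial\omega(b')$. This is the optimality condition of a strictly convex problem, and $b$ satisfies it. Thus $b'=b$, and $\varepsilon\|\hat B_g\|\to\|b_g\|$ for every $g$.

Consequently, in (12), the upper part of $\varepsilon^{-1}\Lambda^{-1}Z_{\cdot j}$ is $D+o(1)$ times the upper part of $\hat B_{\cdot j}$. Its lower part is $O(\varepsilon)$. Therefore
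$$\Lambda\hat B_{\cdot j}\to\big((\tilde\Gamma+D)^{-1}\tilde\gamma_{\cdot j},\,0\big)\quad(j=1,2),\qquad \varepsilon^2\Lambda\hat B_{\cdot3}\to0 .$$
These are the three columns obtained by conjugating every $\hat B_l$ with $\operatorname{diag}(1,1,\varepsilon^{-2})$. Conjugation preserves $\rho$, and $\rho$ is continuous, so (11) follows.

*Step 4: groups contain the more distant lags.* Suppose some group contains row $(p,1)$ but not row $(p+1,1)$, where $p<P$. Let $b_{p+1,1}\to\infty$ with the other entries of $b$ fixed. By continuity, (11) holds for the limiting $D$, which has $d_{p+1,1}=0$ and $d:=d_{p1}>0$.

Up to conjugation, multiplying $Y_{t2}$ by $n$ has the same effect as dividing every $d_{l2}$ by $n^2$. So we may also take $d_{l2}=0$ for all $l$ in (11).

Now take white noises $\zeta_t,\zeta_t'$ and the nondegenerate process
$$Y_{t1}=\zeta_t,\qquad Y_{t2}=\zeta_{t-p+1}+M\zeta_{t-p}+\zeta'_t .$$
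The first column of $(\tilde\Gamma+D)^{-1}\tilde\gamma$ is zero. In the second, write $a_l$ and $-c_l$ for the coefficients of $Y_{t-l,1}$ and $Y_{t-l,2}$. Put $c_0=1$, and let all other terms with indices outside $1,\dots,P$ be zero. This column minimizes
$$\sum_lc_l^2+\sum_l(c_{l-p+1}+Mc_{l-p}-a_l)^2+\sum_ld_{l1}a_l^2 .$$
In the middle sum, $c_1$ occurs only for $l=p$ and $l=p+1$. The unpenalized coefficient $a_{p+1}$ makes the latter term zero. Minimizing over $a_p$ then leaves $c_1^2+\frac d{1+d}(c_1+M)^2$.

So the lag one matrix has trace $-c_1=Md/(1+2d)$. This is unbounded in $M$, which contradicts (11) and (3). Hence all groups are tails. $\square$

**Proof of Remark 3.1.1** Drop the lag index and write $B$ for $\hat B$. Let $r,r'$ be its eigenvalues with $|r|\ge|r'|$, and let $Bx=rx$. By Lemma 3.1 it suffices to choose $x\neq0$ with $\operatorname{Re}(\bar r\,x^*Zx)\ge0$. The diagonal of $Z$ is zero, so for diagonal $B$ a coordinate vector works.

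If $r$ is not real, then $B_{12}B_{21}<0$ and $Z_{21}=-Z_{12}$. The choice $x=(B_{12},r-B_{11})$ gives the value $2|B_{12}|(\operatorname{Im}r)^2$.

If $r$ and $x$ are real, the value is $rx_1x_2(Z_{12}+Z_{21})$. It vanishes if $x_1x_2=0$ or $B_{12}B_{21}<0$. In the remaining case the nonzero off-diagonal entries share a sign $\sigma$, so $\sigma(Z_{12}+Z_{21})\ge0$. Also $r-r'=B_{12}x_2/x_1+B_{21}x_1/x_2$ has the sign of $\sigma x_1x_2$, and $r(r-r')\ge0$. So the value is nonnegative. $\square$

**Proof of Remark 3.1.2** In Step 1 take $p=1$, $f=(1,\dots,1)$, $Q=\Pi$ and $\beta=(1,\dots,1,1-J)$. All series have the same variance, and a common rescaling only changes $\lambda$. A bounded spectral radius would give (9). But
$$\operatorname{tr}\{\Pi G(C)\}=(J-2)(1-1/J)(\mu-\mu_0),$$
with $\mu_0=1$ for no grouping and $\mu_0=(J-1)^{-1/2}$ for universal grouping. $\square$

**Proof of Theorem 3.3** *Upper bound.* Suppose the companion map has an eigenvalue $r$ with $|r|\ge\max(1,2/\kappa)$ and eigenvector $x$. Since $S$ is nilpotent, $x_1\ne0$, and we take $x_1=1$. Then $y=rx$ satisfies $y_p=\hat\theta_p+y_{p+1}/r$, so $y_p=\sum_{k\ge p}\hat\theta_kr^{p-k}$.

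We have $|Z_p|\le w_p$ and $\hat\theta_kZ_k=w_k|\hat\theta_k|$. Also $w_p|r|^{p-k}\le2^{p-k}w_k$ for $p<k$. Therefore
$$\operatorname{Re}y^*Z\ge\sum_k|\hat\theta_k|\Big(w_k-\sum_{p<k}w_p|r|^{p-k}\Big)\ge0 .$$
Lemma 3.1 now gives $(1-|r|^2)x^*\Gamma x\ge\Sigma>0$, a contradiction.

*Lower bound.* The value $1$ is approached with $P=1$, autocorrelation near one and small $\lambda$, with or without refitting. So let $\kappa<2$ and $1<r<2/\kappa$.

Let $q(z)=\sum q_kz^k$ be a real polynomial of degree $n\le P$, with $q_0=1$ and $n$ distinct zeros on the unit circle. Let $\pi_q$ be the uniform distribution on these zeros. As input, take a process with spectral measure $\pi_q$, plus independent white noise of variance $\lambda^2$. With $a(z)=1-\sum\theta_pz^p$, the objective divided by $\lambda$ is
$$\frac1{2\lambda}\int|a|^2d\pi_q+\frac\lambda2(1+\|\theta\|^2)+\Omega_P(\theta).$$
Compare $\hat\theta$ with any $\theta$ for which $q$ divides $a$. As $\lambda\to0$, this shows that $\hat\theta$ stays bounded and that its limit points minimize $\Omega_P$ among such $\theta$. It remains to choose $q$.

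*The case $w_p\to\infty$.* Let $P=n+1\ge2m+2$ and
$$f(z)=\sum_{k=0}^m(z/r)^k,\qquad q(z)=f(z)+z^nf(1/z).$$
The zeros of $f$ have modulus $r>1$, so $z^nf(1/z)/f(z)$ is a Blaschke product of degree $n$. It equals $-1$ at $n$ distinct points of the circle, and these are the zeros of $q$.

The admissible multiples are $a=(1-tz)q$, with penalty $\sum_pw_p|q_p-tq_{p-1}|$. The lags $P-m,\dots,P-1$ contribute
$$|r-t|\sum_{k=1}^mw_{P-k}r^{-k}.$$
The other lags contribute a function of $t$ with Lipschitz constant at most $w_P+\sum_{k=0}^mw_{k+1}r^{-k}$. Under (6), the unique minimizer is therefore $t=r$. Call the corresponding coefficient vector $\theta^0$. Then $\hat\theta\to\theta^0$ and $\rho(\theta^0)=r$.

After division by $w_P$, (6) tends to $\sum_{k=1}^m(\kappa r)^{-k}>1$ as $P\to\infty$. This holds for large $m$, because $\kappa r<2$.

*The refit.* Since $q$ vanishes on the support of $\pi_q$, (2) gives $\sum_pZ_pq_{p-1}=O(\lambda)$. Outside the $m$ lags above, $q_{p-1}\ne0$ implies $\theta_p^0\ne0$. Suppose all $m$ lags were selected along a sequence $\lambda\to0$. Then some signed sum $\sum_p\pm w_pq_{p-1}$ would vanish. Each such sum is a polynomial in $1/r$ with constant term $\pm w_1\pm w_P\ne0$. An arbitrarily small increase of $r$ rules this out and preserves (6).

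For small $\lambda$, the selected set thus contains the support of $\theta^0$ and omits one of the $m$ lags. The only null direction of the quadratic $\int|a|^2d\pi_q$ is $zq(z)$, which is nonzero at the omitted lag. So this quadratic is strictly convex on the selected lags, and it vanishes at $\theta^0$. There are finitely many possible selected sets, so the refit also tends to $\theta^0$.

*The case $w_p\equiv1$.* Write $\|\cdot\|_1$ for the sum of the absolute values of the coefficients. For $L$ a power of two there are signs $s_l$ with $|\sum_{l=1}^Ls_lz^l|\le\sqrt{2L}$ on the circle, Rudin (1959). Put
$$\phi_m(z)=\sum_{|k|\le m}r^{-|k|}z^k,\qquad d=2m+3,\qquad n=(2L+1)d,\qquad\varepsilon=\frac1{2\phi_m(1)\sqrt L},$$
$$q(z)=1+z^n+\varepsilon\,\phi_m(z)\sum_{l=1}^Ls_l\,(z^{ld}+z^{n-ld}).$$
The function $e^{-int/2}q(e^{it})$ is real and within $\sqrt2$ of $2\cos(nt/2)$. It alternates in sign at $t=2\pi k/n$, $0\le k\le n$, so $q$ has $n$ distinct zeros on the circle.

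Take $P=n+2$. The admissible multiples are $a=qc$ with $c(0)=1$ and $\deg c\le2$. The blocks of $qc$ occupy disjoint sets of exponents, so
$$1+\Omega_P=\|qc\|_1=2\|c\|_1+2L\varepsilon\|\phi_mc\|_1 .$$
As $m,L\to\infty$, we have $L\varepsilon\to\infty$. After division by $2L\varepsilon$, this convex function of $c$ converges pointwise to $\|\phi_\infty c\|_1$, where on the circle
$$\phi_\infty(z)=\frac{1-r^{-2}}{(1-z/r)\{1-1/(rz)\}}.$$

Every admissible $c$ can be written as $(1-rz)(1-z/r)+uz(1-z/r)+vz(1-rz)$. Then
$$\frac{\phi_\infty c}{1-r^{-2}}=-rz+uz\sum_{k\ge0}(rz)^{-k}-vrz^2\sum_{k\ge0}(z/r)^k,$$
which has norm
$$|u-r|+\frac{|u|}{r-1}+\frac{r^2|v|}{r-1}.$$
Since $r<2$, the unique minimizer is $u=v=0$. By convexity, all minimizers for finite $m,L$ converge to $(1-rz)(1-z/r)$. Hence $\sup_PR(\Omega_P)\ge r$. $\square$

**Proof of Theorem 3.4** Let $F$ be the $3\times3$ matrix with diagonal entries $1$ and all other entries $e^{2\pi i/3}$. It is $\sqrt3$ times a unitary matrix, and its row sums are $i\sqrt3$. Put
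$$A=\operatorname{Re}(F^{\otimes m})/(2\sqrt s).$$
Then $A$ is symmetric, $\|A\|_{\rm op}\le1/2$, and $A\mathbf 1=0$ because $m$ is odd. The entries of $2\sqrt sA$ are $1$ or $-1/2$, so
$$|A_{ij}|\ge\frac1{4\sqrt s},\qquad \operatorname{sign}A=\frac{8\sqrt s\,A-\mathbf 1\mathbf 1^\top}3 . \tag{14}$$

Let the first $s$ series follow the VAR(1) with matrix $A$ and noise covariance $I$. Their covariance $\Gamma_A=(I-A^2)^{-1}$ has eigenvalues in $[1,4/3]$, and $\Gamma_A\mathbf 1=\mathbf 1$. Its diagonal is constant, since $A$ is invariant under translations of the index set $(\mathbb Z/3)^m$. Let the other series be independent white noises with that same variance. Thus $B^0=\operatorname{diag}(A,0)$.

Write $\hat\Gamma,\hat\gamma$ for the sample moments and $\hat\Gamma_A,\hat\gamma_A$ for their leading $s\times s$ blocks. The sample is a Gaussian vector whose covariance has operator norm at most $4$. For unit vectors $u,v$, the quantities $u^\top\hat\Gamma v$ and $u^\top\hat\gamma v$ are quadratic forms in it. Their matrices have operator norm $O(1/T)$ and Frobenius norm $O(T^{-1/2})$, and their biases are $O(1/T)$.

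By the Hanson–Wright inequality, Rudelson and Vershynin (2013), each deviates from its mean by more than $\delta\le1$ with probability at most $2e^{-cT\delta^2}$, for an absolute $c>0$. A union bound over $1/4$-nets of size $9^s$ gives
$$\|\hat\Gamma_A-\Gamma_A\|_{\rm op}+\|\hat\gamma_A-\Gamma_AA\|_{\rm op}=O_p(\sqrt{s/T})=o_p(1).$$

Let $\hat A$ be the Lasso computed from the first $s$ series alone. By (2),
$$\hat A-A=\hat\Gamma_A^{-1}(\hat\gamma_A-\hat\Gamma_AA-\lambda Z),\qquad|Z_{ij}|\le1. \tag{15}$$
So the largest column norm of $\hat A-A$ is $O_p(\sqrt s\lambda)$, and $\|\hat A-A\|^2=O_p(s^2\lambda^2)$.

By (14), each entry with $Z_{ij}\ne\operatorname{sign}A_{ij}$ contributes at least $1/(16s)$ to this squared norm. There are therefore $O_p(s^3\lambda^2)=o_p(s^2)$ such entries, and $\|Z-\operatorname{sign}A\|_{\rm op}=o_p(s)$. Since $s\lambda\to\infty$, (14) and (15) give
$$\Big\|\frac{\hat A}{s\lambda}-\frac{\mathbf 1\mathbf 1^\top}{3s}\Big\|_{\rm op}=o_p(1).$$
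The second matrix is symmetric with eigenvalues $0$ and $1/3$. By the Bauer–Fike theorem, along the segment joining the two matrices all eigenvalues stay within $o_p(1)$ of $\{0,1/3\}$. By continuity one of them stays near $1/3$. Hence $\rho(\hat A)/(s\lambda)\to1/3$ in probability.

It remains to show that $\hat B=\operatorname{diag}(\hat A,0)$ with probability tending to one. Consider the entries $(i,j)$ of $\hat\gamma-\hat\Gamma\operatorname{diag}(\hat A,0)$ outside the leading block.

- For $j>s$, the entry is $\hat\gamma_{ij}$. It has mean zero and obeys the tail bound above.
- For $j\le s<i$, it is centered Gaussian given the first $s$ series. Its variance is $O(1/T)$ times the residual mean square of equation $j$. That is at most the mean square of series $j$, which is below $2$ for all $j$ with probability tending to one, again by Hanson–Wright.

For $C_0$ large, a union bound over at most $J^2$ entries shows that all have modulus strictly below $\lambda$, with probability tending to one. Then $\operatorname{diag}(\hat A,0)$ satisfies (2). All minimizers have the same fitted values, and hence the same $Z$. So they vanish outside the leading block, and on that block the problem is strictly convex. $\square$
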